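\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\coloneqq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
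\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exact large deviations under optimal control]
{On exact asymptotics and the relative value iteration
with a large deviations criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal probability that $m$ accumulated costs all exceed their budgets over a long
horizon $n$ is studied for controlled Markov chains on a compact Polish space, with bounded
costs and transition densities bounded above and below.
For almost every budget rate $r$ in the large deviations range at which all budgets are
binding, it is shown to be $n^{-\alpha+o(1)}\E^{-nI(r)}$.
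Here $I$ is the Legendre transform of the risk-sensitive value, and $\alpha$ is the maximum
of $\frac12\Tr(\Sigma\nabla^2I(r))$ over the asymptotic covariances $\Sigma$ of the costs
along the ground state chains.
This covers nondegenerate diffusions with periodic coefficients, through their time-one
skeleton.
Under smoothness, margin and nonlattice hypotheses on the chain, an exact asymptotic
equivalent is obtained, and the associated relative value iteration converges.
For a single cost, Markov policies cannot improve on the Bahadur--Rao exponent $1/2$,
whereas $\alpha$ can be any larger number.
\end{abstract}

\maketitle

\section{Introduction}

Risk-sensitive control is meant to guard against rare runs of high cost.
It minimizes an exponential moment of the accumulated cost $S_n$, and this moment stands in
for a quantity of more direct interest, the probability that $S_n$ exceeds a budget $nr$.
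The value iteration for the exponential moment is well studied.
Its convergence to the ground state $\Psi$ is treated in \cite{BM} for countable chains, and
by Arapostathis and Borkar \cite{AB} for chains on a compact Polish space and for diffusions;
see \cite{HAP,AP,APS} for later work.
These results are controlled versions of the multiplicative ergodic theorem.
Without control, that theorem leads to the Bahadur--Rao formula
$\Prob_x(S_n>nr)\sim K\Psi(x)\,n^{-1/2}\E^{-nI(r)}$ \cite{BR,KM}.
With control, the two criteria have been compared on the logarithmic scale
\cite{Pham,Stettner,HNS,Nagai}.
This leaves a factor $\E^{o(n)}$ undetermined, and does not tell whether a risk-sensitive
optimal control comes close to minimizing the probability.

In this work we find the controlled counterpart of the Bahadur--Rao formula, for a vector of
$m$ bounded costs and a class of chains which contains the discrete time model of \cite{AB}
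(Assumption~\ref{A1}).
Let $I$ be the Legendre transform of the risk-sensitive value $\lambda(\theta)$.
Theorem~\ref{T1} shows that, for almost every $r$ at which $I$ is finite and $\nabla I(r)>0$,
\begin{equation*}
\inf_\pi\,\Prob^\pi_x(S_n>nr)\,=\,n^{-\alpha(r)+o(1)}\,\E^{-nI(r)}\,,\qquad
\alpha(r)\,=\,\tfrac12\max_\Sigma\,\Tr\bigl(\Sigma\,\nabla^2I(r)\bigr)\,.
\end{equation*}
Here $\Sigma$ ranges over the asymptotic covariances of $S_n$ along the ground state chains
for the risk parameter $\nabla I(r)$.
Neither convexity nor smoothness of $\lambda$ is assumed, and optimal controls need not be
unique.
Theorem~\ref{T2} gives an exact equivalent under three further hypotheses, and shows that
the relative value iteration for the probability then converges to the risk-sensitive ground
state.
For $m=1$, Theorem~\ref{T3} shows that every Markov policy has a probability at least of order
$n^{-1/2}\E^{-nI(r)}$.
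Since $\alpha>1/2$ occurs already with two actions (Example~\ref{Ex1}), risk-sensitive optimal
controls can be off by a power of the horizon.
The loss is recovered by retuning the risk parameter to the remaining budget.
Theorem~\ref{T4} carries Theorem~\ref{T1} over to periodic diffusions.

The exponent comes from the equation
$\partial_tw=\frac12\Tr(\Sigma\nabla^2w)+\frac12\ip{\nabla^2\lambda\,\nabla w}{\nabla w}$,
which governs the logarithm of the minimal probability on the diffusive scale.
Without control its two matrices coincide.
With control, reoptimization lowers the curvature of $\lambda$ but not the fluctuations of
$S_n$.

Exponents other than $1/2$ can be read off from some problems which reduce to the
Neyman--Pearson lemma, such as block source coding \cite{CL} and reaching a goal in a complete
market \cite{Kulldorff,Browne}.
They also occur in the central regime for martingales with controlled variance \cite{GPZ,AZ}.
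Our proofs borrow Hopf's formula \cite{Hopf}, perturbed test functions \cite{Evans},
Blackwell's approachability argument \cite{Blackwell}, and the method of relaxed limits
\cite{BS}.
The identification of the limit is modeled on the invariance argument in
\cite[Theorem~3.2]{AB}.

\section{Results in Discrete Time}

The state space $\cS$ is a compact Polish space and the action space $\Act$ is a compact
metric space.
Given the past and the action $U_n$, the next state $X_{n+1}$ and the cost vector
$\zeta_{n+1}\in\RR^m$ have joint law $p(\D y,\D\zeta\,|\,X_n,U_n)$.
The following is in force throughout this section.

\begin{assumption}\label{A1}
The map $(x,u)\mapsto p(\cdot\,|\,x,u)$ is weakly continuous, the costs satisfy $|\zeta|\le B$,
and for some probability measure $\nu$ on $\cS$ and constant $C_0$ we have
\begin{equation*}
C_0^{-1}\nu\,\le\,p(\,\cdot\times\RR^m\,|\,x,u)\,\le\,C_0\,\nu
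\qquad\forall\,(x,u)\in\cS\times\Act\,.
\end{equation*}
\end{assumption}

This holds for a continuous cost $\zeta=k(x,u)$ and a positive continuous transition density,
which is the setting of \cite[Section~2]{AB}.

Policies $\pi$ may be randomized and history dependent.
The stationary Markov controls, that is, the measurable maps $v\colon\cS\to\Act$, form the set
$\Usm$.
Inequalities between vectors are componentwise, $z^-$ is the negative part of $z$, and
$\one=(1,\dots,1)$.
We write $p[f](x,u)$ for the integral of $f(y,\zeta)$ under $p(\cdot\,|\,x,u)$.
Positive constants $c,C$ may change from line to line, and never depend on the horizon, the
initial state, or the policy.
A point $x_0\in\cS$ is fixed.

With $S_n\df\zeta_1+\dots+\zeta_n$, the object of study is
\begin{equation*}
Q_n(x,s)\,\df\,\inf_\pi\,\Prob^\pi_x(S_n>s)\,,\qquad (x,s)\in\cS\times\RR^m\,.
\end{equation*}

\subsection{The risk-sensitive equation}

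For $\theta\in\RR^m$ and a bounded measurable $f$ on $\cS$, let
\begin{equation*}
H_\theta f\,\df\,\log p\bigl[\E^{\ip\theta\zeta+f(y)}\bigr]\,,\qquad
\cH_\theta f(x)\,\df\,\min_{u\in\Act}\,H_\theta f(x,u)\,.
\end{equation*}
The integral of a bounded measurable function of $y$ times a continuous function of $\zeta$ is
continuous in $(x,u)$, as one sees by approximation in $L^1(\nu)$.
Let $p_{\theta,f}$ be the probability kernel proportional to $\E^{\ip\theta\zeta+f(y)}p$.
By Jensen's inequality,
\begin{equation}\label{E-Jensen}
p_{\theta,f}\bigl[\ip{\theta'-\theta}{\zeta}+f'-f\bigr]\,\le\,H_{\theta'}f'-H_\theta f
\,\le\,p_{\theta',f'}\bigl[\ip{\theta'-\theta}{\zeta}+f'-f\bigr]\,.
\end{equation}
We always have $\osc\cH_\theta f\le2B|\theta|+2\log C_0$.
When $\theta$ and $\osc f$ stay bounded, the $y$-marginal of $p_{\theta,f}$ lies between $c\nu$
and $C\nu$.
On such bounded sets \eqref{E-Jensen} gives
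\begin{equation*}
\osc(\cH_{\theta'}f'-\cH_\theta f)\,\le\,(1-c)\osc(f'-f)+2B|\theta'-\theta|\,,
\end{equation*}
which is the span contraction of \cite{DS}.
Hence the equation
\begin{equation}\label{E-DP}
\lambda(\theta)+\psi_\theta\,=\,\cH_\theta\psi_\theta\,,\qquad\psi_\theta(x_0)=0\,,
\end{equation}
has a unique solution, and $\theta\mapsto(\lambda(\theta),\psi_\theta)\in\RR\times C(\cS)$ is
locally Lipschitz.

Define the twisted kernel $\tp_\theta\df p_{\theta,\psi_\theta}$, and
\begin{equation*}
g_\theta(x,u)\,\df\,H_\theta\psi_\theta(x,u)-\psi_\theta(x)-\lambda(\theta)\,\ge\,0\,,\qquad
G^\theta_n\,\df\,\sum_{j=0}^{n-1}g_\theta(X_j,U_j)\,.
\end{equation*}
Let $\tE^\pi_\theta$ denote expectation when $p$ is replaced by $\tp_\theta$, the initial state
$x$ being understood.
For a bounded function $Y$ of the first $n$ steps, we have
\begin{equation}\label{E-twist}
\Exp^\pi_x\bigl[\E^{\ip\theta{S_n}+\psi_\theta(X_n)}\,Y\bigr]
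\,=\,\E^{n\lambda(\theta)+\psi_\theta(x)}\,\tE^\pi_\theta\bigl[\E^{G^\theta_n}\,Y\bigr]\,.
\end{equation}
So $\lambda(\theta)$ is the optimal risk-sensitive value, and the controls in
\begin{equation*}
\Usm^*(\theta)\,\df\,\bigl\{v\in\Usm\colon g_\theta(x,v(x))=0\ \ \forall\,x\in\cS\bigr\}
\end{equation*}
are optimal.
This set is nonempty by measurable selection.
For $v\in\Usm$, let $\lambda_v(\theta)$ be the eigenvalue in \eqref{E-DP} with the action frozen
at $v$.
By \eqref{E-twist} and Jensen's inequality,
\begin{equation}\label{E-gap}
\lambda_v(\theta)-\lambda(\theta)\,\ge\,c\int_\cS g_\theta\bigl(x,v(x)\bigr)\,\nu(\D x)\,.
\end{equation}

For $v\in\Usm^*(\theta)$, we call the chain governed by $\tp_\theta$ and $v$ a \emph{ground
state chain}.
It satisfies Doeblin's condition.
Let $\mu_v$ be its invariant law, $r_v$ its mean cost, and $\Sigma_v$ the asymptotic covariance
of $S_n$.
The Poisson equations
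\begin{equation}\label{E-Poisson}
r_v+h_v\,=\,\tp_\theta[\zeta+h_v](\cdot,v)\,,\qquad
\Sigma_v+\chi_v\,=\,\Gamma_v+\tp_\theta[\chi_v](\cdot,v)\,,
\end{equation}
where $\Gamma_v(x)$ is the covariance of $\zeta+h_v(y)$ under $\tp_\theta(\cdot\,|\,x,v(x))$,
have solutions which are bounded uniformly in $v$ and locally uniformly in $\theta$.
Expanding $H_{\theta+q}f(\cdot,v)$ for $f=\psi_\theta+\ip q{h_v}+\frac12\ip{\chi_vq}q$, we obtain,
with the same uniformity,
\begin{equation}\label{E-expv}
\lambda_v(\theta+q)\,=\,\lambda(\theta)+\ip{r_v}q+\tfrac12\ip{\Sigma_vq}q+O(|q|^3)\,.
\end{equation}

\begin{definition}\label{D1}
Let
\begin{equation*}
I(r)\,\df\,\sup_{\theta\ge0}\,\bigl[\ip\theta r-\lambda(\theta)\bigr]\,,
\end{equation*}
and let $\sR$ be the set of interior points of $\{I<\infty\}$ at which $I$ is differentiable
and $\theta_r\df\nabla I(r)>0$.
For $r\in\sR$, and an open set $O$ of matrices, put
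\begin{equation*}
\fS(r)\,\df\,\{\Sigma_v\colon v\in\Usm^*(\theta_r)\}\,,\qquad
\sR_O\,\df\,\{r'\in\sR\colon\fS(r')\cap O\ne\varnothing\}\,.
\end{equation*}
We call $r\in\sR$ \emph{regular} if $I$ is twice differentiable at $r$, and either $\fS(r)$ is
a singleton, or $\dist(r',\sR_O)=o(|r'-r|)$ as $r'\to r$ for every open $O$ which meets
$\fS(r)$.
\end{definition}

Twice differentiability is meant in the sense of Alexandrov: $I$ has a second order Taylor
expansion at $r$, and $\nabla I$, where it exists, has the corresponding first order expansion.
This holds almost everywhere \cite[Theorem~13.51]{RW}.
Applying the Lebesgue density theorem to the closure of $\sR_O$, with $O$ in a countable base,
we see that \emph{almost every $r\in\sR$ is regular}.
For $m=1$, the set $\sR$ is, up to countably many points, the whole interval between
$\lim_{\theta\downarrow0}\lambda(\theta)/\theta$ and
$\lim_{\theta\uparrow\infty}\lambda(\theta)/\theta$.

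If $r\in\sR$, then $\lambda(\theta)-\ip\theta r$ is coercive on $\{\theta\ge0\}$, and its
minimizers are subgradients of $I$ at $r$.
So $\theta_r$ is the only minimizer.
Since $\lambda_v\ge\lambda$ and $\theta_r>0$, \eqref{E-expv} shows that $r_v=r$ for all
$v\in\Usm^*(\theta_r)$.

We now fix $r\in\sR$ at which $I$ is twice differentiable, and put
\begin{equation*}
A\,\df\,\nabla^2I(r)\,,\qquad
\varsigma(M)\,\df\,\sup_{\Sigma\in\fS(r)}\Tr(M\Sigma)\,,\qquad
\alpha\,=\,\alpha(r)\,\df\,\tfrac12\,\varsigma(A)\,.
\end{equation*}
The supremum is attained, as the proof of Lemma~\ref{L2} shows.
In all lemmas and proofs we replace $\zeta$ by $\zeta-r$, \emph{so that $r=0$}.
We write $\theta_*\df\theta_r$ and $\lambda_*\df\lambda(\theta_*)=-I(0)\le0$, and we drop the
index $\theta_*$ from $\psi$, $g$, $G_n$, $\tp$ and $\tE$.

\begin{lemma}\label{L1}
The matrix $A$ is positive definite, $A^{-1}\le\Sigma$ for all $\Sigma\in\fS(r)$, and
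\begin{equation}\label{E-exp}
\lambda(\theta_*+q)\,=\,\lambda_*+\tfrac12\ip{A^{-1}q}q+o(|q|^2)\,.
\end{equation}
In particular, $\alpha\ge m/2$.
\end{lemma}

\begin{proof}
Let $\theta=\theta_*+q$.
For small $q$ and $r'$,
\begin{equation}\label{EL1A}
\lambda(\theta)\,\ge\,\ip\theta{r'}-I(r')
\,=\,\lambda_*+\ip q{r'}-\tfrac12\ip{Ar'}{r'}+o(|r'|^2)\,.
\end{equation}
Comparing with \eqref{E-expv} and scaling, we get
$2\ip q{r'}-\ip{Ar'}{r'}\le\ip{\Sigma q}q$ for all $q,r'\in\RR^m$ and $\Sigma\in\fS(r)$.
Hence $A$ is nonsingular and $A^{-1}\le\Sigma$.

The set $\sR$ is dense near $0$, so we can choose $r'\in\sR$ with $r'=A^{-1}q+o(|q|)$.
For any such choice $\theta_{r'}=\theta+o(|q|)$.
So for $v'\in\Usm^*(\theta_{r'})$, \eqref{E-expv} gives
\begin{equation}\label{EL1B}
\lambda(\theta)\,\le\,\lambda_{v'}(\theta)\,=\,\ip\theta{r'}-I(r')+o(|q|^2)
\,\le\,\lambda(\theta)+o(|q|^2)\,.
\end{equation}
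With the equality in \eqref{EL1A}, this proves \eqref{E-exp}.
\end{proof}

The next two hypotheses are not needed for Theorem~\ref{T1}.
Let $\sF$ be the class of measurable $f\colon\cS\times\RR^m\to[-1,1]$ which are $1$-Lipschitz
in the second argument, and let $\delta\in(0,1]$.

\begin{itemize}
\item[\textsf{(H1)}]
{\slshape The remainder in \eqref{E-exp} is $O(|q|^{2+\delta})$.}
\smallskip
\item[\textsf{(H2)}]
{\slshape For $\varepsilon\in(0,1]$ there are measurable $d_\varepsilon\ge0$ with
$\nu(d_\varepsilon)\le C\varepsilon^\delta$, such that
$|p[f](x,u)-p[f](x,u')|\le d_\varepsilon(x)$ whenever $f\in\sF$, $g(x,u)\le\varepsilon$, and
$g(x,u')\le\varepsilon$.}
\end{itemize}

Hypothesis \textsf{(H2)} is a margin condition.
It says that nearly optimal actions have nearly the same effect at most states, and it allows
for switching boundaries.

Fix $v_*\in\Usm^*(\theta_*)$, and let $h\df h_{v_*}$ and $\mu\df\mu_{v_*}$.
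Let $\beta(x,u)$ and $\Gamma(x,u)$ be the mean and the covariance of $\zeta+h(y)-h(x)$ under
$\tp(\cdot\,|\,x,u)$, so that $\beta(\cdot,v_*)=0$.
We abbreviate $\beta_j=\beta(X_j,U_j)$, and likewise for other functions.
Under $\tP^\pi$,
\begin{equation}\label{E-mart}
S_n\,=\,\mathsf M_n+\sum_{j=1}^{n-1}\beta_j+O(1)\,,
\end{equation}
where $\mathsf M_n$ is a martingale with bounded increments and conditional covariances
$\Gamma_j$.

\begin{lemma}\label{L2}
The following hold.
\begin{enumerate}
\item[\textup{(a)}]
For $s\ge0$, the function $D_s(x)\df\max_u\,[s|\beta(x,u)|-g(x,u)]\ge0$ satisfies
$\nu(D_s)\le Cs^2$.
Consequently, for every policy and $s>0$,
\begin{equation}\label{E-drift}
\tE^\pi\sum_{j=1}^{N-1}|\beta_j|\,\le\,s^{-1}\,\tE^\pi G_N+CNs\,.
\end{equation}
\item[\textup{(b)}]
For a symmetric matrix $M$ there is a function $\omega(\varepsilon)\ge\varepsilon$, with
$\omega(0+)=0$, such that $\tE^\pi G_N\le\varepsilon^2\le1$ implies
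\begin{equation*}
\tE^\pi|S_N|\,\le\,C\bigl(\sqrt N+N\varepsilon\bigr)\,,\qquad
\tE^\pi\ip{MS_N}{S_N}\,\le\,N\varsigma(M)+C\bigl(\sqrt N+N^2\omega(\varepsilon)\bigr)\,.
\end{equation*}
Under \textup{\textsf{(H2)}}, $\fS(r)$ is a singleton and
$\omega(\varepsilon)\le C\varepsilon^\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $D_s\le Cs$, it suffices to consider small $s$.
Let $|q|=s$, $f=\psi+\ip qh$, and $\cH=\cH_{\theta_*+q}$.
We have $H_{\theta_*+q}f=\lambda_*+f+g+\ip q\beta+O(s^2)$, and so
\begin{equation*}
\cH f\,\le\,\lambda_*+f-D+Cs^2\,,\qquad D\,\df\,\max_u\,[-\ip q\beta-g]\in[0,Cs]\,.
\end{equation*}
By \eqref{E-Jensen}, $\cH(f-D)\le\cH f-c\,\nu(D)$.
Therefore $\cH^2f\le f+2\lambda_*+2Cs^2-c\,\nu(D)$, and iteration gives
$2\lambda(\theta_*+q)\le2\lambda_*+2Cs^2-c\,\nu(D)$.
As $\lambda(\theta_*+q)\ge\lambda_*$, we obtain $\nu(D)\le Cs^2$.
Summing over the $2m$ coordinate directions of $q$ and rescaling $s$ bounds $\nu(D_s)$.
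Then \eqref{E-drift} follows, since the law of $X_j$ is at most $C\nu$ for $j\ge1$.

(b) By span contraction, the average reward equation
\begin{equation*}
\varsigma'+\chi(x)\,=\,\max_{u\colon g(x,u)=0}\,\bigl[\Tr\bigl(M\Gamma(x,u)\bigr)
+\tp[\chi](x,u)\bigr]
\end{equation*}
has a bounded solution, and $\varsigma'$ is the maximum of
$\mu_v\bigl(\Tr(M\Gamma(\cdot,v))\bigr)$ over $v\in\Usm^*(\theta_*)$.
Letting $s\to0$ in (a) shows that, for $\nu$-a.e.\ $x$, $\beta(x,u)=0$ whenever $g(x,u)=0$.
Hence \eqref{E-mart} gives $\Sigma_v=\mu_v(\Gamma(\cdot,v))$ for these controls, and
$\varsigma'=\varsigma(M)$.

The function $\Upsilon\df\Tr(M\Gamma)+\tp[\chi]-\chi-\varsigma(M)$ is bounded, continuous in
$u$, and nonpositive where $g=0$.
By compactness of $\Act$ and dominated convergence,
\begin{equation*}
\omega(\varepsilon)\,\df\,\varepsilon
+\int_\cS\,\max_{u\colon g(x,u)\le\varepsilon}\Upsilon^+(x,u)\,\nu(\D x)
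\;\xrightarrow[\varepsilon\to0]{}\;0\,.
\end{equation*}
Since $\tP^\pi(g_j>\varepsilon)\le\varepsilon$, we have
$\tE^\pi\Upsilon_j\le C\omega(\varepsilon)$ for $j\ge1$.
Summing over $j$ gives
\begin{equation*}
\tE^\pi\ip{M\mathsf M_N}{\mathsf M_N}\,\le\,N\varsigma(M)+C+CN\omega(\varepsilon)\,.
\end{equation*}
Also $\tE^\pi|\mathsf M_N|\le C\sqrt N$, and \eqref{E-drift} with $s=\varepsilon$ gives
$\tE^\pi\sum_{j=1}^{N-1}|\beta_j|\le CN\varepsilon$.
All terms in \eqref{E-mart} are $O(N)$, so both estimates follow.

Under \textsf{(H2)}, the kernels of any two controls in $\Usm^*(\theta_*)$ agree $\nu$-a.e., so
$\fS(r)$ is a singleton.
Moreover, \textsf{(H2)} holds for $\tp$ with $Cd_\varepsilon$ in place of $d_\varepsilon$.
As $\Upsilon(x,\cdot)$ vanishes at some zero of $g(x,\cdot)$, we get
$|\Upsilon|\le Cd_\varepsilon$ on $\{g\le\varepsilon\}$.
\end{proof}

\subsection{The value iteration}

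Our first main result is the following.

\begin{theorem}\label{T1}
Grant Assumption~\ref{A1}.
For every regular $r\in\sR$, and hence for almost every $r\in\sR$, we have
\begin{equation*}
Q_n(x,nr+s)\,=\,n^{-\alpha(r)+o(1)}\,\E^{-nI(r)-\ip{\theta_r}s}\,,\qquad
\alpha(r)\,=\,\tfrac12\max_{\Sigma\in\fS(r)}\Tr\bigl(\Sigma\,\nabla^2I(r)\bigr)\,,
\end{equation*}
as $n\to\infty$, uniformly in $x\in\cS$ and $|s|\le R\sqrt n$, for each $R>0$.
\end{theorem}

The proof occupies this subsection.
Recall that $r=0$, and let $J_n(x,z)\df Q_n(x,-z)$.
As usual for threshold criteria \cite{WL}, $J_n$ is computed by a value iteration on an
augmented state space:
\begin{equation}\label{E-VI}
J_{n+1}\,=\,\cT J_n\,,\quad J_0=1_{\{z>0\}}\,,\qquad
\cT f(x,z)\,\df\,\min_{u\in\Act}\int f(y,z+\zeta)\,p(\D y,\D\zeta\,|\,x,u)\,.
\end{equation}
For locally bounded lower semicontinuous $f$, dynamic programming gives
$\cT^Nf(x,z)=\min_\pi\Exp^\pi_xf(X_N,z+S_N)$.
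The operator $\cT$ is monotone, positively homogeneous, and commutes with the addition of
constants.

Fix $\varepsilon_1>0$ with $I(3\varepsilon_1\one)<\infty$.
Then $\lambda(\theta)\ge3\varepsilon_1\ip\theta\one-C$ for $\theta\ge0$.
So we can fix $\Theta>|\theta_*|+4/\varepsilon_1$ such that
\begin{equation}\label{E-Theta}
\lambda(\theta)\,\ge\,2\varepsilon_1\ip\theta\one+4
\qquad\text{if\ }\theta\ge0\text{\ and\ }|\theta|=\Theta\,.
\end{equation}

\begin{lemma}\label{L3}
For all large $n$, the function $J_n$ is bounded away from $0$ on
$\cS\times\{|z^-|\le\varepsilon_1n\}$.
\end{lemma}

\begin{proof}
Let $S'_n=S_n-2\varepsilon_1n\one$.
By \eqref{E-twist} and \eqref{E-Theta}, there is $L$ such that
$\Exp^\pi_x\E^{\ip\theta{S'_L}}\ge2$ for all $\pi$, $x$, and $\theta\ge0$ with $|\theta|=\Theta$.
Since $S'_L$ is bounded, $\Prob^\pi_x(\ip\theta{S'_L}\ge0)\ge p_0>0$ for all $\theta\ge0$.
Apply this on successive blocks of length $L$, with $\theta=(S'_{kL})^-$, and use the inequality
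$|(z+y)^-|^2\le|z^-|^2-2\ip{z^-}y+|y|^2$.
It follows that $|(S'_n)^-|\le C\sqrt n$ with probability at least $p_0^n$, under any policy.
On this event $S_n>\varepsilon_1n\one$ if $n$ is large.
\end{proof}

We next compute the action of $\cT^N$ on functions which are locally exponential in $z$.
For $\phi\in C^1(\RR^m)$ with $|\nabla\phi|\le\Theta$, define
\begin{equation*}
W[\phi](x,z)\,\df\,\exp\bigl(\phi(z)+\psi_{\nabla\phi(z)}(x)\bigr)\,,\qquad
\Delta_N[\phi]\,\df\,\frac1N\log\frac{\cT^NW[\phi]}{W[\phi]}-\lambda(\nabla\phi)\,.
\end{equation*}

\begin{lemma}\label{L4}
Let $\theta=\nabla\phi(z)$, $q=\theta-\theta_*$, and $\Delta_N=\Delta_N[\phi](x,z)$.
Let $\mathscr B$ be the closed ball of radius $NB$ about $z$, and $\kappa>0$.
\begin{enumerate}
\item[\textup{(a)}]
If $\nabla\phi$ is $\kappa$-Lipschitz on $\mathscr B$, then $|\Delta_N|\le C\kappa N$.
\item[\textup{(b)}]
Fix a symmetric matrix $M$.
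Suppose that $\|\nabla^2\phi+\kappa M\|\le\varepsilon\kappa$ on $\mathscr B$ and
$N^2(\kappa+|q|)\le\varepsilon^3$, with $\varepsilon$ below a constant depending on $M$.
Then, with $\mathcal E\df N^{-1/2}+N\omega(\varepsilon)$,
\begin{equation*}
-\tfrac12\varsigma(M)-C\mathcal E\,\le\,\kappa^{-1}\Delta_N
\,\le\,\tfrac12\varsigma(-M)+C\mathcal E\,.
\end{equation*}
\item[\textup{(c)}]
If, in addition, $r$ is regular, then for fixed $N$, as $\varepsilon\to0$,
\begin{equation*}
\Delta_N\,\le\,-\tfrac\kappa2\,\varsigma(M)+C\kappa N^{-1/2}+o\bigl(\kappa+|q|^2\bigr)\,.
\end{equation*}
\end{enumerate}
Here $\omega$ is the larger of the functions in Lemma~\ref{L2} for $\pm M$.
The estimates are uniform in $\phi$, $x$ and $z$, and $C$ does not depend on $N$, $\kappa$ or
$\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{E-twist}, $\E^{N\Delta_N}=\min_\pi\tE^\pi_\theta\,\E^{G^\theta_N+Y}$, where
\begin{equation*}
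Y\,\df\,\phi(z+S_N)-\phi(z)-\ip\theta{S_N}+\psi_{\nabla\phi(z+S_N)}(X_N)-\psi_\theta(X_N)\,.
\end{equation*}
In all cases $|Y|\le C\kappa N^2$.
This proves (a), since $G^\theta_N\ge0$, with equality under $\Usm^*(\theta)$.

In case (b) we have
\begin{equation}\label{EL4A}
\bigl|Y+\tfrac\kappa2\ip{MS_N}{S_N}\bigr|\,\le\,C\kappa\bigl(\varepsilon N^2+|S_N|\bigr)\,.
\end{equation}
Also $|g_\theta-g|\le C|q|$, and the laws of the first $N$ steps under $\tP^\pi_\theta$ and
$\tP^\pi$ differ by at most $CN|q|$ in total variation.
Let $C_1$ be so large that $C_1\kappa N^2\ge\|Y\|_\infty+\kappa N|\varsigma(M)|$.
If $\tE^\pi_\theta G^\theta_N\le C_1\kappa N^2$, then
$\tE^\pi G_N\le C\varepsilon^3\le\varepsilon^2$.
So Lemma~\ref{L2}\,(b) and \eqref{EL4A} give
\begin{equation}\label{EL4B}
-\tfrac12\varsigma(M)-C\mathcal E\,\le\,(\kappa N)^{-1}\,\tE^\pi_\theta Y
\,\le\,\tfrac12\varsigma(-M)+C\mathcal E\,.
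\end{equation}
For all other policies $\tE^\pi_\theta[G^\theta_N+Y]\ge\kappa N|\varsigma(M)|$.
The lower bound now follows from Jensen's inequality.
For the upper bound take $\pi\in\Usm^*(\theta)$, and use \eqref{EL4B} together with
$\log\tE^\pi_\theta\E^Y\le\tE^\pi_\theta Y+C\kappa^2N^4$.

If $\fS(r)$ is a singleton, then $\varsigma(-M)=-\varsigma(M)$, and (c) follows from (b).
Otherwise let $O=\{\Sigma\colon\Tr(M\Sigma)>\varsigma(M)-1/N\}$.
By regularity there are $r'=A^{-1}q+o(|q|)$ in $\sR_O$, and $v'\in\Usm^*(\theta_{r'})$ with
$\Sigma_{v'}\in O$.
Let $\pi$ use a control in $\Usm^*(\theta)$ at the first step and $v'$ afterwards.
By \eqref{E-gap} and \eqref{EL1B},
\begin{equation*}
\tE^\pi_\theta G^\theta_N\,\le\,CN\,\nu\bigl(g_\theta(\cdot,v')\bigr)\,=\,o(|q|^2)\,.
\end{equation*}
Under $\tP^\pi_{\theta_{r'}}$, \eqref{E-Poisson} gives $S_N=\mathsf M'_N+Nr'+O(1)$, where
$\mathsf M'_N$ is a martingale with covariance $N\Sigma_{v'}+O(1)$.
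Since $r'\to0$ and $\theta_{r'}-\theta\to0$, we deduce from \eqref{EL4A} that
\begin{equation*}
\tE^\pi_\theta Y\,\le\,-\tfrac\kappa2N\varsigma(M)+C\kappa\sqrt N+o(\kappa)\,.
\end{equation*}
It remains to note that $\E^{G^\theta_N+Y}\le1+Y+C_N(\kappa^2+G^\theta_N)$, with $C_N$ depending
on $N$.
\end{proof}

We now construct barriers for \eqref{E-VI}, in two cases at once.
The second is used in the next subsection.

\smallskip\noindent
\emph{Case I: $r$ is regular.}
Fix $\eta\in(0,\frac12)$, and put $\delta=1$ and $a^\pm_n=n^{-\alpha/(1\pm2\eta)}$.
The block length $N$ is a large constant depending on $\eta$.

\smallskip\noindent
\emph{Case II: \textup{\textsf{(H1)}} and \textup{\textsf{(H2)}} hold.}
Put $\eta=0$, $\rho=\delta^2/50$, and $a^\pm_n=n^{-\alpha}\exp(\mp n^{-\rho/4})$.
The block length at time $n$ is $N=\lceil n^\rho\rceil$.

\smallskip
Let $|q|_*\df\ip{A^{-1}q}q^{1/2}$.
For a small $s_1>0$, define $\varrho_\pm$ by $\varrho_\pm(0)=\varrho'_\pm(0)=0$,
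$\varrho''_\pm(s)=1\pm s^{\delta/2}$ for $s\le s_1$, and $\varrho''_\pm(s)=s_1$ for $s>s_1$.
Let
\begin{gather*}
\ell_\pm(\theta)\,\df\,(1\pm\eta)\,\varrho_\pm\bigl(|\theta-\theta_*|_*\bigr)\,,\\
\cK_+\,\df\,\{|\theta-\theta_*|_*\le s_1\}\;\subset\;
\cK_-\,\df\,\{\theta\ge0\,,\ |\theta|\le\Theta\}\,.
\end{gather*}
The functions $\ell_\pm$ are strongly convex and have Lipschitz gradients.
We fix $s_1$ so small that
\begin{equation}\label{E-ell}
\begin{aligned}
&\lambda-\lambda_*\,\le\,\ell_+-\tfrac\eta4|\theta-\theta_*|_*^2&&\text{on\ }\cK_+\,,\\
&\ell_-\le\lambda-\lambda_*\,,\quad\ell_-\le1\,,\quad\Theta|\nabla\ell_-|\le1
&&\text{on\ }\cK_-\,.
\end{aligned}
\end{equation}
This is possible.
Indeed, on a neighborhood of $\theta_*$ which does not depend on $s_1$, the comparisons with
$\lambda$ follow from \eqref{E-exp} in Case~I, and from \textsf{(H1)} in Case~II.
On the rest of $\cK_-$, the function $\lambda-\lambda_*$ is bounded away from $0$.
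Finally, $\ell_-$ and $\nabla\ell_-$ are $O(s_1)$ on $\cK_-$.

With $t^\pm_n\df n\pm n^{7/8}$, the barriers are given by Hopf's formula:
\begin{equation*}
\phi^\pm_n(z)\,\df\,\min_{\theta\in\cK_\pm}\,\bigl[\ip\theta z+t^\pm_n\ell_\pm(\theta)\bigr]\,,
\qquad W^\pm_n\,\df\,a^\pm_n\,\E^{n\lambda_*}\,W[\phi^\pm_n]\,.
\end{equation*}
The minimizer equals $\nabla\phi^\pm_n(z)$, and it is $(C/n)$-Lipschitz in $z$.
For $|z|\le R\sqrt n$ we have
\begin{equation}\label{E-center}
W[\phi^\pm_n](x,z)\,=\,\exp\Bigl(\psi(x)+\ip{\theta_*}z-\frac{\ip{Az}z}{2(1\pm\eta)n}+o(1)\Bigr)\,.
\end{equation}

\begin{lemma}\label{L5}
Let $b_n\df\E^{n(\lambda_*-2)}$.
In both cases, for all large $n$ and everywhere on $\cS\times\RR^m$,
\begin{gather}
\cT^NW^+_{n-N}\,\le\,W^+_n\,,\qquad\cT^NW^-_{n-N}\,\ge\,(1+n^{-2})\,W^-_n\,,\label{EL5A}\\
c\,(W^-_n-b_n)\,\le\,J_n\,\le\,C\,W^+_n\,.\label{EL5B}
\end{gather}
\end{lemma}

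\begin{proof}
We omit the signs $\pm$ where possible.
Let $\theta=\nabla\phi_{n-N}(z)$, $q=\theta-\theta_*$, and $\theta'=\nabla\phi_n(z)$.
Adding the first order conditions of the two minimizers gives
\begin{equation*}
\bigl\langle t_{n-N}\nabla\ell(\theta)-t_n\nabla\ell(\theta'),\,\theta'-\theta\bigr\rangle
\,\ge\,0\,,
\end{equation*}
and so $|\theta'-\theta|\le CN|q|/n$ by strong convexity.
Also, $\phi_n(z)-\phi_{n-N}(z)$ lies between $(t_n-t_{n-N})\ell(\theta')$ and
$(t_n-t_{n-N})\ell(\theta)$.
Therefore
\begin{equation}\label{EL5C}
\frac1N\log\frac{\cT^NW_{n-N}}{W_n}\,=\,\Xi+\Delta_N[\phi_{n-N}]
+\frac1N\log\frac{a_{n-N}}{a_n}+O\Bigl(\frac{N|q|}n\Bigr)\,,
\end{equation}
where $\Xi\df\lambda(\theta)-\lambda_*-N^{-1}(t_n-t_{n-N})\,\ell(\theta)$.
By \eqref{E-ell},
\begin{equation*}
\Xi^+\,\le\,-c\,(n^{-1/8}+\eta)\,|q|^2\,,\qquad\Xi^-\,\ge\,c\,n^{-1/8}|q|^2\,.
\end{equation*}

If $|q|\ge n^{-1/4}$, then $|\Xi|\ge cn^{-5/8}$.
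The other terms in \eqref{EL5C} are $O(N/n)$ by Lemma~\ref{L4}\,(a), so \eqref{EL5A} holds.

If $|q|<n^{-1/4}$, then $\nabla^2\phi_{n-N}=-(t_{n-N}\nabla^2\ell)^{-1}$ on $\mathscr B$, with
$\nabla^2\ell=(1\pm\eta)A^{-1}+O(n^{-\delta/8})$.
So Lemma~\ref{L4}\,(b) applies with $\kappa=1/n$, $M=A/(1\pm\eta)$, and
$\varepsilon=n^{-\delta/30}$.
In Case~II it gives $\Delta_N=-\alpha/n+O(n^{-1-\rho/2})$, while
\begin{equation*}
\frac1N\log\frac{a^\pm_{n-N}}{a^\pm_n}
\,=\,\frac\alpha n\mp\Bigl(\frac\rho4+o(1)\Bigr)\,n^{-1-\rho/4}\,.
\end{equation*}
This proves \eqref{EL5A} in Case~II.
In Case~I we use part (b) of Lemma~\ref{L4} for $W^-$, and part (c) for $W^+$, where the term
$o(|q|^2)$ is absorbed by $\Xi^+$.
Then $n$ times the right-hand side of \eqref{EL5C} is, respectively, at least and at most
\begin{equation*}
\frac\alpha{1-2\eta}-\frac\alpha{1-\eta}-\frac C{\sqrt N}-o(1)\,,\qquad\text{and}\qquad
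\frac\alpha{1+2\eta}-\frac\alpha{1+\eta}+\frac C{\sqrt N}+o(1)\,.
\end{equation*}
So \eqref{EL5A} holds once $N$ is fixed large enough.

By \eqref{E-twist}, $J_n\le C\E^{\ip\theta z+n\lambda(\theta)}$ for all $\theta\in\cK_+$.
In view of \eqref{E-ell}, $J_n/W^+_n$ is therefore bounded for each $n$.
Thus the upper bound in \eqref{EL5B} holds on an initial range $n_0\le n\le2n_0$, with $n_0$
large, and \eqref{EL5A} propagates it.

For the lower bound, note that $\phi^-_n(z)\le n-\Theta|z^-|$.
So $W^-_n$ is bounded, and $W^-_n>b_n$ forces $|z^-|\le(3n+C)/\Theta\le\varepsilon_1n$.
By Lemma~\ref{L3}, the lower bound holds on the initial range for some $c>0$.
If it holds at time $n-N$, then $J_n\ge c\,(\cT^NW^-_{n-N}-b_{n-N})$.
Since $J_n\ge0$, it remains to show that
\begin{equation}\label{EL5D}
\cT^NW^-_{n-N}-b_{n-N}\,\ge\,W^-_n-b_n\qquad\text{wherever\ }W^-_n>b_n\,.
\end{equation}
If $|\theta|=\Theta$, then $\Xi^-\ge3-\lambda_*$ by \eqref{E-Theta} and \eqref{E-ell}.
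By \eqref{EL5C}, the left-hand side of \eqref{EL5D} is then at least
$\E^{N(2-\lambda_*)}(W^-_n-b_n)$, which suffices.
If $|\theta|<\Theta$, varying $\theta$ along its ray gives
$\ip\theta{z+t_{n-N}\nabla\ell_-(\theta)}=0$.
Hence $\phi^-_n(z)\ge\phi^-_{n-N}(z)\ge-n$ by \eqref{E-ell}, and
$W^-_n\ge c\,a^-_n\E^nb_n\ge n^2b_{n-N}$.
Now \eqref{EL5D} follows from \eqref{EL5A}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Combine \eqref{E-center} and \eqref{EL5B} in Case~I, noting that $b_n=o(W^-_n)$ for
$|z|\le R\sqrt n$.
Then let $\eta\to0$.
\end{proof}

\begin{remark}
The upper bound is achieved by a policy built only from risk-sensitive optimal controls.
With $n$ steps and budget $s$ remaining, and $s/n$ close to $r$, it uses a risk parameter close
to $\nabla I(s/n)$, and it updates this parameter once in each block.
\end{remark}

\subsection{The relative value iteration}

The relative value iteration associated with \eqref{E-VI} and the rate $r$ is
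\begin{equation}\label{E-RVI}
V_{n+1}(x,s)\,=\,\frac{\min_{u\in\Act}\int V_n(y,s+r-\zeta)\,p(\D y,\D\zeta\,|\,x,u)}
{V_n(x_0,0)}\,.
\end{equation}
It involves neither $I$ nor a risk parameter.
We start it from $V_{n_0}(x,s)=Q_{n_0}(x,n_0r+s)$, with $n_0$ so large that the denominators are
positive (see Lemma~\ref{L3}).
Then
\begin{equation}\label{E-ratio}
V_n(x,s)\,=\,\frac{Q_n(x,nr+s)}{Q_{n-1}\bigl(x_0,(n-1)r\bigr)}\qquad\forall\,n>n_0\,.
\end{equation}
On the augmented space the ground state chain is not positive recurrent, and
$\E^{nI(r)}Q_n(x,nr)$ tends to $0$.
So convergence does not follow from the arguments in \cite{AB}.
We add the usual nonlattice condition.

\begin{itemize}
\item[\textsf{(H3)}]
{\slshape For each $\xi\in\RR^m\setminus\{0\}$, the operator
$P_\xi f\df\tp\bigl[\E^{\mathrm i\ip\xi\zeta}f(y)\bigr](\cdot,v_*)$, acting on bounded
measurable functions, has spectral radius less than $1$.}
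\end{itemize}

\begin{theorem}\label{T2}
Grant Assumption~\ref{A1}.
Suppose that $I$ is twice differentiable at $r\in\sR$, and that
\textup{\textsf{(H1)}--\textsf{(H3)}} hold.
Let $\Psi\df\exp\psi_{\theta_r}$.
Then there is a constant $K\in(0,\infty)$ such that
\begin{equation*}
Q_n(x,nr+s)\,=\,\bigl(K+o(1)\bigr)\,\Psi(x)\,n^{-\alpha(r)}
\exp\Bigl(-nI(r)-\ip{\theta_r}s-\frac{\ip{\nabla^2I(r)s}s}{2n}\Bigr)\,,
\end{equation*}
uniformly in $x\in\cS$ and $|s|\le R\sqrt n$, for each $R>0$.
In particular, the iterates in \eqref{E-RVI} converge to $\E^{-I(r)-\ip{\theta_r}s}\,\Psi(x)$,
uniformly on compact sets.
\end{theorem}

We work under these hypotheses in the rest of this subsection, so that $\fS(r)=\{\Sigma\}$.
Let $\sN_t$ denote convolution with the centered Gaussian law of covariance $t\Sigma$, and put
$\bar f(z)\df\int f(x,z)\,\mu(\D x)$.
The key step is a local limit theorem which holds uniformly over nearly optimal policies.

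\begin{lemma}\label{L6}
For every $\varepsilon'>0$ there exist $\varepsilon\in(0,1)$ and $T_0$ such that
\begin{equation*}
\bigl|\tE^\pi f(X_T,S_T)-\sN_T\bar f(0)\bigr|\,\le\,\varepsilon'
\end{equation*}
whenever $T\ge T_0$, $\tE^\pi G_T\le\varepsilon$, and $f\colon\cS\times\RR^m\to[0,1]$ is a
measurable function such that $\E^{\ip{\theta_*}z}f(x,z)$ is nondecreasing in each coordinate
of $z$.
\end{lemma}

\begin{proof}
Let $f^\pm(x,z)$ be the average of $f(x,z\pm y)$ over $y\in[0,s]^m$, with $s\le1$.
Then $\E^{-Cs}f^-\le f\le\E^{Cs}f^+$, the functions $f^\pm$ are $(C/s)$-Lipschitz in $z$, and
$\sN_T\bar f^\pm(0)=\sN_T\bar f(0)+O(T^{-1/2})$.
So it suffices to prove the assertion for $f\in\sF$ instead.

\smallskip\noindent
\emph{Step 1: the control $v_*$.}
Let $f_L(x,z)\df\tE^{v_*}f(X_L,z+S_L)$, with $X_0=x$.
We claim that $f_L-\sN_L\bar f\to0$ as $L\to\infty$, uniformly in $(x,z)$ and $f\in\sF$.
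The operator $P_0$ has a spectral gap, and the leading eigenvalue of $P_\xi$ is
$1-\frac12\ip{\Sigma\xi}\xi+O(|\xi|^3)$, with $\Sigma$ positive definite.
Together with \textsf{(H3)}, this gives Nagaev's estimate (see \cite{HH})
\begin{equation*}
\int_{|\xi|\le R}\bigl\|P_\xi^L-\E^{-L\ip{\Sigma\xi}\xi/2}\mu\bigr\|\,\D\xi\,=\,o(L^{-m/2})
\qquad\forall\,R>0\,.
\end{equation*}
Let $Y$ be an independent random vector whose characteristic function has compact support.
By Fourier inversion, the law of $(X_L,S_L+Y)$ has a measure-valued density in its second
variable.
This density differs in total variation from $\mu$ times the Gaussian density by $o(L^{-m/2})$,
uniformly.
Integrating over balls with radius a large multiple of $\sqrt L$, we see that the two probability
laws merge in total variation.
As $Y$ can be taken arbitrarily small in probability, the claim follows.

\smallskip\noindent
\emph{Step 2: the last $L$ steps.}
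By \textsf{(H2)}, for $f\in\sF$ and $s\in(0,1]$,
\begin{equation}\label{EL6A}
\bigl|\tp[f](x,u)-\tp[f](x,v_*(x))\bigr|\,\le\,C\bigl(d_s(x)+s^{-1}g(x,u)\bigr)\,.
\end{equation}
At time $j\ge1$, the right-hand side has expectation at most $C(s^\delta+s^{-1}\tE^\pi g_j)$.
The functions $f_1,\dots,f_L$ lie in $\sF$, so telescoping with $s=\sqrt\varepsilon$ gives
\begin{equation*}
\bigl|\tE^\pi f(X_T,S_T)-\tE^\pi f_L(X_{T-L},S_{T-L})\bigr|\,\le\,CL\varepsilon^{\delta/2}\,.
\end{equation*}

\smallskip\noindent
\emph{Step 3: the first $T-L$ steps.}
Let $\tau=T-j$ and $w_j=\sN_\tau\bar f$, so that $\|\nabla^kw_j\|_\infty\le C\tau^{-k/2}$ for
$k\le4$.
With $Z_j\df S_j+h(X_j)$ and $\chi=\chi_{v_*}$, put
\begin{equation*}
Y_j\,\df\,w_j(Z_j)+\tfrac12\Tr\bigl(\nabla^2w_j(Z_j)\,\chi(X_j)\bigr)\,.
\end{equation*}
By Taylor's formula and the heat equation, the conditional mean of $Y_{j+1}-Y_j$, given the
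history up to $U_j$, equals
\begin{equation}\label{EL6B}
\ip{\nabla w_j(Z_j)}{\beta_j}
+\tfrac12\Tr\Bigl(\nabla^2w_j(Z_j)\bigl(\beta\beta^{\mathsf T}
+\Gamma+\tp[\chi]-\chi-\Sigma\bigr)_j\Bigr)+O(\tau^{-3/2})\,.
\end{equation}
For $j=0$ this is $O(T^{-1/2})$.
Both $\beta$ and $\Gamma+\tp[\chi]-\chi-\Sigma$ vanish at $v_*$, so they are bounded by the
right-hand side of \eqref{EL6A}, which we use with $s=\tau^{-1/2}$.
For $j\ge1$ let $\gamma_j\df|\nabla w_j(Z_{j-1})|$, which is within $C/\tau$ of
$|\nabla w_j(Z_j)|$.
Summing over $1\le j<T-L$, we obtain
\begin{equation*}
\bigl|\tE^\pi Y_{T-L}-Y_0\bigr|\,\le\,\tE^\pi\sum\gamma_j|\beta_j|+CL^{-\delta/2}\,.
\end{equation*}
Given the history up to $U_{j-1}$, the variable $\gamma_j$ is known and the law of $X_j$ is at
most $C\nu$.
So Lemma~\ref{L2}\,(a), with $s=\sqrt\varepsilon\,\gamma_j$, gives
\begin{equation*}
\tE^\pi\sum\gamma_j|\beta_j|\,\le\,\sqrt\varepsilon\,(1+C\mathcal A)\,,\qquad
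\mathcal A\,\df\,\tE^\pi\sum\gamma_j^2\,.
\end{equation*}
To bound $\mathcal A$, repeat the computation with $w_j^2$ in place of $w_j$.
The derivative bounds are the same, and \eqref{EL6B} acquires the additional term
$\ip{\Sigma\nabla w_j}{\nabla w_j}(Z_j)\ge c\gamma_j^2-C\tau^{-3/2}$.
Hence $c\mathcal A\le C+2\sqrt\varepsilon(1+C\mathcal A)$, and $\mathcal A\le C$ for small
$\varepsilon$.
We conclude that
\begin{equation*}
\bigl|\tE^\pi\,\sN_L\bar f(S_{T-L})-\sN_T\bar f(0)\bigr|
\,\le\,C\bigl(\sqrt\varepsilon+L^{-\delta/2}\bigr)\,.
\end{equation*}
The lemma follows from the three steps by choosing first $L$ large, and then $\varepsilon$
small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Define
\begin{equation*}
F_n(x,z)\,\df\,\E^{-n\lambda_*-\ip{\theta_*}z-\psi(x)}J_n(x,z)\,,\qquad
\Phi_k(t,x,\xi)\,\df\,k^\alpha F_{\lfloor kt\rfloor}\bigl(x,\sqrt k\,\xi\bigr)\,.
\end{equation*}
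By \eqref{E-VI}, the process $\E^{G_j}F_{n-j}(X_j,z+S_j)$ is a submartingale under every
$\tP^\pi$, and a martingale if $\pi$ selects minimizers in \eqref{E-VI}.
By Lemma~\ref{L5} in Case~II, $F_n\le Cn^{-\alpha}$ for large $n$.

Given any sequence $k\to\infty$, pass to a subsequence along which $\bar\Phi_k(t',\cdot)$
converges weakly$^*$ in $L^\infty$, to $\hat\Phi_{t'}$ say, for each rational $t'>0$.
Let $\Phi^*(t,\xi)$ and $\Phi_*(t,\xi)$ be the largest and the smallest limit points of
$\Phi_k(t_k,x_k,\xi_k)$, over all $(t_k,\xi_k)\to(t,\xi)$ and $x_k\in\cS$.
By \eqref{E-center} and \eqref{EL5B},
\begin{equation}\label{ET2A}
c\,\Phi_\circ\,\le\,\Phi_*\,\le\,\Phi^*\,\le\,C\,\Phi_\circ\,,\qquad
\Phi_\circ(t,\xi)\,\df\,t^{-\alpha}\,\E^{-\ip{A\xi}\xi/2t}\,.
\end{equation}

\smallskip\noindent
\emph{Step 1: $\Phi_*=\Phi^*$.}
Fix $(t,\xi)$.
For a rational $t'\in(t/2,t)$, let $T=\lfloor kt_k\rfloor-\lfloor kt'\rfloor$.
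Lemma~\ref{L6} applies to the translates of $k^\alpha F_{\lfloor kt'\rfloor}$, divided by a
constant which depends only on $t$.
Using the submartingale property under $v_*$, we obtain
\begin{equation}\label{ET2B}
\Phi^*(t,\xi)\,\le\,\sN_{t-t'}\hat\Phi_{t'}(\xi)\,.
\end{equation}

Next let $\varepsilon'>0$, and take $\varepsilon$ from Lemma~\ref{L6}.
Choose $\delta'\in(0,t/4)$ such that, for large $k$ and all $x$, we have
$\Phi_k\ge\Phi_*(t,\xi)/(1+\varepsilon/2)$ when time and position are within $2\delta'$ of $t$
and $\xi$.
Let $t'\in(t-\delta',t)$.
Take a further subsequence, and points, along which $\Phi_k(t_k,x_k,\xi_k)\to\Phi_*(t,\xi)$.
From these points follow the minimizers in \eqref{E-VI} until time
$\tau\df T\wedge\min\{j\colon|S_j|>\delta'\sqrt k\}$, and use $v_*$ afterwards.
Call this policy $\pi$.

By optional stopping, $\tE^\pi\E^{G_\tau}\le1+\varepsilon/2+o(1)$.
So $\tE^\pi G_T=\tE^\pi G_\tau\le\varepsilon$ for large $k$.
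By \eqref{E-mart}, Doob's inequality, and \eqref{E-drift} with $s=T^{-1/2}$, we have
$\tE^\pi\max_{j\le T}|S_j|\le C\sqrt T$.
Hence $\tP^\pi(\tau<T)\le C\sqrt{t-t'}/\delta'$ for large $k$.
Optional stopping also gives
\begin{equation*}
\Phi_k(t_k,x_k,\xi_k)\,\ge\,
\tE^\pi\Bigl[k^\alpha F_{\lfloor kt'\rfloor}\bigl(X_T,\sqrt k\,\xi_k+S_T\bigr)\,
1_{\{\tau=T\}}\Bigr]\,.
\end{equation*}
By Lemma~\ref{L6} and \eqref{ET2B}, with $C$ depending only on $t$,
\begin{equation*}
\Phi_*(t,\xi)\,\ge\,\Phi^*(t,\xi)-C\varepsilon'-C\sqrt{t-t'}/\delta'\,.
\end{equation*}
Let $t'\uparrow t$, and then $\varepsilon'\to0$.
It follows that $\Phi_k$ converges along the subsequence, locally uniformly and uniformly in
$x$, to a continuous function $\Phi(t,\xi)>0$.

\smallskip\noindent
\emph{Step 2: the limit equation.}
We show that $w=\log\Phi$ is a viscosity solution of
\begin{equation}\label{ET2C}
\partial_tw\,=\,\tfrac12\Tr(\Sigma\nabla^2w)+\tfrac12\ip{A^{-1}\nabla w}{\nabla w}
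\qquad\text{in\ }(0,\infty)\times\RR^m\,.
\end{equation}
Suppose that $\varphi$ is smooth with compact support, and that $w-\varphi$ has a strict local
maximum at $(t,\xi)$.
Put $\phi_n(z)=\ip{\theta_*}z+\varphi(n/k,z/\sqrt k)$ and
$W_n=k^{-\alpha}\E^{n\lambda_*}W[\phi_n]$.
In the scaled variables, $\log(J_n/W_n)\to w-\varphi$ locally uniformly.
Choose $(n,x,z)$ at which $\log(J_n/W_n)$ is within $k^{-2}$ of its supremum over a small fixed
neighborhood of $(t,\xi)$.
Then $(n/k,z/\sqrt k)\to(t,\xi)$.

Fix $N$.
The operator $\cT^N$ is monotone and homogeneous, and has range $NB$ in $z$.
Hence $\log(\cT^NW_{n-N}/W_n)\ge-k^{-2}$ at $(x,z)$.
We evaluate the left-hand side by \eqref{E-exp} and Lemma~\ref{L4}\,(b), with $\kappa=1/k$ and
$M=-\nabla^2\varphi(t,\xi)$.
Multiplying by $k/N$ and letting $k\to\infty$, we obtain at $(t,\xi)$
\begin{equation*}
\tfrac12\ip{A^{-1}\nabla\varphi}{\nabla\varphi}+\tfrac12\Tr(\Sigma\nabla^2\varphi)
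-\partial_t\varphi\,\ge\,-CN^{-1/2}\,.
\end{equation*}
Now let $N\to\infty$.
Local minima are treated in the same way.

\smallskip\noindent
\emph{Step 3: $\Phi$ is a multiple of $\Phi_\circ$.}
Since $2\alpha=\Tr(\Sigma A)$, the function $\log\Phi_\circ$ solves \eqref{ET2C}.
Write $f=w-\log\Phi_\circ$ in the variables $\tau=\log t\in\RR$ and $y=\xi/\sqrt t$.
It is bounded by \eqref{ET2A}, and satisfies
\begin{equation*}
\partial_\tau f\,=\,\mathcal Of+\tfrac12\ip{A^{-1}\nabla f}{\nabla f}\,,\qquad
\mathcal O\,\df\,\tfrac12\Tr(\Sigma\nabla^2)-\tfrac12\ip y\nabla\,.
\end{equation*}
As $0\le A^{-1}\le\Sigma$, the function $f$ is a supersolution, and $\E^f$ a subsolution, of the
linear equation $\partial_\tau=\mathcal O$.
Let $O_s$ be the Ornstein--Uhlenbeck semigroup generated by $\mathcal O$, and $\varpi$ its
invariant law.
By the comparison principle for bounded solutions,
\begin{equation}\label{ET2D}
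O_sf(\tau-s,\cdot)\,\le\,f(\tau,\cdot)\,\le\,\log O_s\E^{f(\tau-s,\cdot)}\qquad\forall\,s>0\,.
\end{equation}
So $\varpi(f(\tau,\cdot))$ is nondecreasing, and it has a limit $f_0$ as $\tau\to-\infty$.
The transition laws converge to $\varpi$ in total variation.
Letting $s\to\infty$ on the left of \eqref{ET2D} therefore gives $f\ge f_0$.
It follows that $f(\tau,\cdot)\to f_0$ in $L^1(\varpi)$ as $\tau\to-\infty$, and then the right
side of \eqref{ET2D} gives $f\le f_0$.
Thus $\Phi=K\Phi_\circ$, with $K=\E^{f_0}$.

\smallskip\noindent
\emph{Step 4: $K$ does not depend on the subsequence.}
Fix $\varepsilon\in(0,1)$, and let $j=\lceil\varepsilon k\rceil$.
We claim that, for large $k$ in the subsequence and $k/2\le n\le k$,
\begin{equation}\label{ET2E}
J_n\,\le\,K(1+3\varepsilon)^\alpha\,\E^{-j\lambda_*}\,W^+_{n+j}
\qquad\text{on\ }\cS\times\RR^m\,.
\end{equation}
Note that $a^+_n/a^+_{n+j}\le(1+2\varepsilon)^\alpha+o(1)$.
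For $|z|\ge R\sqrt k$ we have $|\nabla\phi^+_{n+j}(z)-\theta_*|\ge cR/\sqrt k$, and so
\begin{equation*}
\phi^+_{n+j}(z)-\phi^+_n(z)\,\ge\,j\,\ell_+\bigl(\nabla\phi^+_{n+j}(z)\bigr)
\,\ge\,c\,\varepsilon R^2\,.
\end{equation*}
If $R$ is large, \eqref{ET2E} follows in this region from \eqref{EL5B}.
For $|z|\le R\sqrt k$ we have $J_n=(K+o(1))W^+_n$ by Steps 1--3, and \eqref{ET2E} follows from
\eqref{E-center}.
This proves the claim.

By \eqref{EL5A}, the inequality \eqref{ET2E} propagates to all $n>k$.
Hence $\limsup_nn^\alpha F_n(x_0,0)\le K(1+3\varepsilon)^\alpha$.
But $K$ is a limit point of this sequence and $\varepsilon$ is arbitrary, so $K$ equals the
upper limit.
Therefore the whole sequence $\Phi_k$ converges to $K\Phi_\circ$.
Taking $t=1$ gives the asymptotic formula, and \eqref{E-ratio} gives the convergence of $V_n$.
\end{proof}

\subsection{Results for Markov policies}

A policy is \emph{Markov} if the conditional law of $U_j$ depends only on $j$ and $X_j$.
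It may depend on the horizon and on $r$.

\begin{theorem}\label{T3}
Grant Assumption~\ref{A1}, and let $m=1$ and $r\in\sR$.
There is $c>0$ such that
\begin{equation*}
\Prob^\pi_x(S_n>nr)\,\ge\,c\,n^{-1/2}\,\E^{-nI(r)}
\end{equation*}
for all large $n$, all $x\in\cS$, and all Markov policies $\pi$.
If $r$ is regular, then this probability exceeds $Q_n(x,nr)$ by a factor of at least
$n^{\alpha(r)-1/2-o(1)}$.
\end{theorem}

\begin{proof}
Take $r=0$, and $\Theta$ as in \eqref{E-Theta}, whose choice uses only that $r\in\sR$.
Let $\Lambda_n(\theta)\df\log\Exp^\pi_x\E^{\theta S_n}$.
By \eqref{E-twist}, $\Lambda_n(\theta)\ge n\lambda(\theta)-C$ on $[0,\Theta]$.
For a constant $L$ chosen below, let $\theta$ minimize $\Lambda_n(\theta)-\theta L$ on
$[0,\Theta]$, and let $\widehat\Prob$ be the law with density $\E^{\theta S_n-\Lambda_n(\theta)}$.
For large $n$ we have $\theta<\Theta$, so that $\widehat\Exp S_n\ge L$, with equality if
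$\theta>0$.
In either case,
\begin{equation*}
\Prob^\pi_x(S_n>0)\,\ge\,\E^{n\lambda_*-C-2\Theta L}\,
\widehat\Prob\bigl(|S_n-\widehat\Exp S_n|<L\bigr)\,.
\end{equation*}

The functions $\log\Exp^\pi[\E^{\theta(S_n-S_j)}\,|\,X_j=\cdot\,]$ have oscillation at most
$2\Theta B+2\log C_0$.
So under $\widehat\Prob$ the state is an inhomogeneous Markov chain whose transition densities
with respect to $\nu$ are uniformly bounded above and below.
Adjoining independent uniform variables to the states, we can write $\zeta_{j+1}$ as a bounded
function of two consecutive states.
Correlations decay geometrically, so the variance $\sigma_n^2$ of $S_n$ is at most $Cn$.

By \cite[Theorem~1]{DH}, the distribution function of such a sum, once standardized, is within
$C_2/\sigma_n$ of the normal one.
The constant $C_2$ depends only on the bounds on the densities and the summands.
(That theorem assumes that the variances diverge, which we can arrange by continuing the chain
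after time $n$.)
If $\sigma_n\le L/2$, the last probability displayed is at least $3/4$ by Chebyshev's inequality.
Otherwise it is at least $(cL-2C_2)/\sigma_n$.
Choosing $L$ large proves the first assertion, and the second follows from Theorem~\ref{T1}.
\end{proof}

\begin{example}\label{Ex1}
The state is $(a,i)\in[0,1]\times\{0,1\}$, where $a$ is the current price of a precaution and
$i$ indicates an accident.
The action is $u\in\{0,1\}$, and the cost is $i+ua$.
The next price is uniform and, independently, the next accident has probability $p_u$, where
$0<p_1<p_0<1$.
This is a model of the type in \cite[Section~2]{AB}.

Let $\mathsf m_u(\theta)=1-p_u+p_u\E^\theta$.
The control $v$ which pays exactly when $a<t$ has
\begin{equation*}
\E^{\lambda_v(\theta)}\,=\,\mathsf m_1\int_0^t\E^{\theta a}\,\D a+(1-t)\,\mathsf m_0\,.
\end{equation*}
Equation \eqref{E-DP} is solved by a multiple of
$\E^{\psi}=\E^{\theta i}\min_u\E^{\theta ua}\mathsf m_u$, and the optimal threshold is
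$t(\theta)=\theta^{-1}\log(\mathsf m_0/\mathsf m_1)\in(0,1)$.
Thus $\lambda$ is analytic on $(0,\infty)$, and \textsf{(H1)} holds wherever $I$ is twice
differentiable.
The wrong action has $g=\theta|a-t(\theta)|$, which gives \textsf{(H2)} with $\delta=1$.
Averaging over the price gives $\|P_\xi^2\|<1$ for $\xi\ne0$, hence \textsf{(H3)}.
So Theorem~\ref{T2} applies to almost every $r$ between the optimal average cost and $1$.

Differentiating the envelope twice yields
$\Sigma-\lambda''=\theta\,\mathsf m_0\,\E^{-\lambda}\,t'(\theta)^2$.
Therefore
\begin{equation*}
\alpha(r)\,=\,\tfrac12+\tfrac12\,I''(r)\,\theta_r\,\mathsf m_0(\theta_r)\,
\E^{-\lambda(\theta_r)}\,t'(\theta_r)^2\,.
\end{equation*}
The function $t$ is analytic and nonconstant, and $r=\lambda'(\theta_r)$.
Hence $\alpha(r)>1/2$ for almost every such $r$.
\end{example}

\begin{example}
Let the states be independent, with a nonuniform law $P>0$ on a finite set.
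The action is a probability vector $u$ with entries at least $\min P$, and the cost is
$-\log u(y)$.
For $\theta>0$, both the optimal action and the twisted law are proportional to
$P^{1/(1+\theta)}$, and $\lambda(\theta)=(1+\theta)\log\sum_yP(y)^{1/(1+\theta)}$.
A computation gives $\Sigma=(1+\theta)\lambda''(\theta)$, so that $\alpha(r)=(1+\theta_r)/2$.
Every exponent larger than $1/2$ arises in this way.
It agrees with the classical exponent for block source coding \cite{CL}.
\end{example}

\section{Results in Continuous Time}

We turn to the controlled diffusion
\begin{equation*}
\D X_t\,=\,b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t
\end{equation*}
in $\RR^d$, with a running cost $c(x,u)\in\RR^m$.
Admissible controls are the nonanticipative relaxed controls, in the weak formulation
\cite[Chapter~2]{ABG}.

\begin{assumption}\label{A2}
The functions $b$, $c$ and $\sigma$ are continuous, $\mathbb Z^d$-periodic in $x$, and Lipschitz
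in $x$ uniformly in $u$.
The matrix $a\df\sigma\sigma^{\mathsf T}$ is positive definite.
\end{assumption}

Let $\mathcal L_uf\df\frac12\Tr(a\nabla^2f)+\ip{b(\cdot,u)}{\nabla f}$.
For each $\theta$, the risk-sensitive HJB equation
\begin{equation}\label{E-HJB}
\min_{u\in\Act}\,\bigl[\mathcal L_u\Psi_\theta(x)+\ip\theta{c(x,u)}\,\Psi_\theta(x)\bigr]
\,=\,\lambda(\theta)\,\Psi_\theta(x)
\end{equation}
has a positive periodic $C^2$ solution; see \cite{MR}.
We define $I$, $\sR$ and $\theta_r$ from $\lambda$ as in Definition~\ref{D1}, and let
\begin{equation*}
Q_T(x,s)\,\df\,\inf_U\,\Prob^U_x\biggl(\int_0^Tc(X_t,U_t)\,\D t>s\biggr)\,.
\end{equation*}

\begin{theorem}\label{T4}
Grant Assumption~\ref{A2}.
\begin{enumerate}
\item[\textup{(a)}]
For almost every $r\in\sR$ there is $\alpha(r)\ge m/2$ such that, uniformly in $x$,
\begin{equation}\label{ET4A}
Q_T(x,Tr)\,=\,T^{-\alpha(r)+o(1)}\,\E^{-TI(r)}\qquad\text{as\ }T\to\infty\,.
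\end{equation}
\item[\textup{(b)}]
Suppose that $I$ is twice differentiable at $r\in\sR$, and that for $\theta=\theta_r$ the
minimizer $v^*(x)$ in \eqref{E-HJB} is unique for a.e.\ $x$.
Let $\Sigma$ be the asymptotic covariance of $\int_0^Tc(X_t,v^*(X_t))\,\D t$ along the ground
state diffusion, whose generator is $\mathcal L_{v^*}+\ip{a\nabla\log\Psi_{\theta_r}}\nabla$.
Then \eqref{ET4A} holds with $\alpha(r)=\frac12\Tr\bigl(\Sigma\,\nabla^2I(r)\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{T1} to the time-one skeleton on the torus.
An action of the skeleton is the joint law of a Wiener process and an admissible control on
$[0,1]$, and $p$ is the law of $\bigl(X_1,\int_0^1c\,\D t\bigr)$.
These actions form a compact metrizable set, and $p$ is weakly continuous, by the compactness
theory for relaxed controls \cite[Section~2.3]{ABG} and pathwise uniqueness.
A policy of the skeleton defines an admissible control by concatenation.
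Conversely, conditioning an admissible control on the past of the skeleton gives a policy with
the same law of states and costs.
So the two problems have the same value at integer times.

For smooth periodic $f\ge0$, It\^o's formula bounds $\Exp^U_xf(X_1)$ above and below by
$w_\pm(1,x)$, where
\begin{equation*}
\partial_tw_\pm\,=\,\tfrac12\Tr(a\nabla^2w_\pm)\pm\|b\|_\infty|\nabla w_\pm|\,,\qquad
w_\pm(0,\cdot)=f\,.
\end{equation*}
Since $a$ is Lipschitz, each of these can be read as a linear equation in divergence form with
a bounded measurable drift.
Aronson's Gaussian bounds \cite{Aronson} show that $w_\pm(1,x)$ lies between two positive
constant multiples of the integral of $f$ over the torus.
Thus Assumption~\ref{A1} holds, with $\nu$ the Lebesgue measure.

By \eqref{E-HJB} and It\^o's formula,
\begin{equation*}
\Exp^U_x\Bigl[\E^{\int_0^1\ip\theta{c(X_t,U_t)}\,\D t}\,\Psi_\theta(X_1)\Bigr]
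\,\ge\,\E^{\lambda(\theta)}\,\Psi_\theta(x)\,,
\end{equation*}
with equality exactly when $U_t$ is supported on the minimizers in \eqref{E-HJB} for a.e.\ $t$,
almost surely.
So the skeleton has the same $\lambda$, $I$ and $\sR$.
In case (b), since $X_t$ has a density for $t>0$, all optimal actions give the same kernel.
By Girsanov's theorem, its twisted kernel is that of the ground state diffusion.
Hence $\fS(r)=\{\Sigma\}$, and $r$ is regular.

Finally, with $n=\lfloor T\rfloor$, we have
$Q_n(x,nr+C\one)\le Q_T(x,Tr)\le Q_n(x,nr-C\one)$.
Both parts now follow from Theorem~\ref{T1} and Lemma~\ref{L1}.
\end{proof}

\begin{remark}
We make no claim about the prefactor at rates which are not regular.
Compactness is also used throughout, through the uniform bounds on $\psi_\theta$ and on the
twisted densities, so diffusions with nonperiodic coefficients are not covered.
We conjecture that Theorem~\ref{T4} holds on $\RR^d$, locally uniformly in $x$, for bounded
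costs under the blanket stability condition in \cite[Assumption~3.2\,(ii)]{AB}.
\end{remark}

\end{document}
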